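\documentclass[letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{TV}}

\title{Rate-optimal residuals in heteroskedastic Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference about heteroskedasticity usually treats residuals as if they were the errors. This article determines when the substitution can be made without loss. The errors are independent and Gaussian, their variances are arbitrary within a fixed interval bounded away from zero, and the mean vector lies in an arbitrary star-shaped set, such as a convex set or a cone. The smallest worst-case total variation distance between the law of the errors and the law of a randomized function of the data is shown to have order \(1\wedge\sqrt n\,e_n^2\), where \(e_n\) is the minimax error for estimating the mean in the empirical \(L^4\) norm. Hence the mean can be treated as known, simultaneously in all decision problems about the variances with loss in \([0,1]\), if and only if \(e_n=o(n^{-1/4})\). The same holds for the covariance profile of vector responses of fixed dimension.

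A companion upper bound needs no model for the mean, and allows symmetric errors of unknown law that contain a Gaussian component. If any learner is cross-fitted on responses perturbed by Gaussian noise, its \(L^4\) error bounds the total variation distance between the whole vector of absolute residuals and the vector of absolute errors.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose one observes
\begin{equation}\label{model}
Y_i=\theta_i+\eps_i,\qquad \eps_i=V_i^{1/2}\xi_i,\qquad i=1,\dots,n,
\end{equation}
where the \(\xi_i\) are independent standard Gaussian vectors in \(\R^d\). Both the mean \(\theta=(\theta_1,\dots,\theta_n)\) and the variance profile \(V=(V_1,\dots,V_n)\) are unknown. The main case is \(d=1\) and \(\theta_i=f(x_i)\), which is heteroskedastic regression with an arbitrary fixed design.

Most tools for studying \(V\), including the tests of Breusch and Pagan \cite{BP} and White \cite{White}, are functions of squared residuals. They are justified by arguing that the residuals behave like the errors, and the argument is repeated for each new statistic and each new model for the mean. Optimality theory has developed in the same way. Kotekal and Kundu \cite{KK} considered an \(\alpha\)-H\"older mean on an equispaced design, and proved that homoskedasticity can be tested against an arbitrary bounded profile at the squared separation \(n^{-4\alpha}+n^{-1/2}\) and no faster. The term \(n^{-4\alpha}\) is the price of the unknown mean in one problem and for one class of means. Our goal is to find the price over all problems at once, for a general class of means.

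As in \cite{KK}, no smoothness is imposed on the profile. Fix \(0<a<b<\infty\) and let
\[
\Sigma(a,b)=\{V: aI_d\preceq V_i\preceq bI_d\text{ for all }i\}.
\]
The mean belongs to a nonempty set \(\Theta\subset(\R^d)^n\). We assume that \(\Theta\) is \emph{star-shaped}, meaning that it contains the segments joining some fixed point to all of its points. This covers linear models, smoothness balls, convex shape constraints, sparse and low-rank models, and any function class closed under multiplication by scalars in \([0,1]\). Write \(P_{\theta,V}\) for the law of \(Y\), so that \(P_{0,V}\) is the law of the errors.

\begin{definition}
The \emph{cost of the mean} is
\begin{equation}\label{def:Delta}
\Delta(\Theta)=\inf_K\ \sup_{\theta\in\Theta,\ V\in\Sigma(a,b)}\TV(KP_{\theta,V},P_{0,V}),
\end{equation}
where \(K\) ranges over Markov kernels from \((\R^d)^n\) to itself. The output of \(K\) is called a vector of residuals.
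\end{definition}

This is Le Cam's deficiency of the data relative to the errors \cite{LeCam,Torgersen}. Any procedure designed for a known mean can be run on the residuals, and for a loss in \([0,1]\) its risk changes by at most the distance in (\ref{def:Delta}). Conversely, the randomization criterion \cite{LeCam,Torgersen} provides, for each \(\Delta'<\Delta(\Theta)\), a prior on finitely many pairs \((\theta,V)\) and a loss in \([0,1]\) for which the Bayes risk from \(Y\) exceeds the Bayes risk from \(\eps\) by more than \(\Delta'\). A small perturbation makes the profiles in these pairs distinct, so that the loss depends on the parameter only through \(V\). Thus \(\Delta(\Theta)\) is the largest price that the mean exacts in any such problem about the variances.

\subsection{Related work}
The effect of the mean on particular problems has been studied closely for H\"older classes. Hall and Carroll \cite{HC} and Wang et al.\ \cite{Wang} treat variance function estimation under fixed design. Shen et al.\ \cite{Shen} and Aronow and Lopatto \cite{AL} treat variance estimation under random design, and \cite{KK} treats testing. Each result concerns one loss or one pair of hypotheses.

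At the level of experiments, Grama and Nussbaum \cite{GN} proved that a variance function of smoothness above \(1/2\), observed with known mean, is asymptotically equivalent to a white noise model for \(\log V\). The closest result with an unknown mean is due to Carter \cite{Carter}. He approximates the joint experiment for \((f,V)\) when \(f\) has smoothness \(\alpha>3/4\) and \(\log V\) has smoothness above \(1\vee\frac{\alpha}{2\alpha-1}\). His construction groups observations of nearly equal variance, which cannot be done for an arbitrary profile. In homoskedastic linear models, Theil \cite{Theil} obtains exactly independent Gaussian residuals by giving up some observations. That option is also unavailable here, because each observation has its own parameter.

The rate \(n^{-1/4}\) is a familiar sufficient condition on nuisance estimators. It appears for finite-dimensional targets in Chernozhukov et al.\ \cite{DML}, and for excess risk bounds in Nie and Wager \cite{NW} and Foster and Syrgkanis \cite{FS}, the last of whom also use the \(L^4\) norm. Lower bounds for particular functionals, when only the accuracy of a black-box estimator is known, are given in \cite{BKW,JMS}. We are not aware of an earlier result showing that such a condition controls the joint law of all the residuals, or that it is necessary class by class. In a different problem, Axelrod et al.\ \cite{Axelrod} relate a deficiency, that of sample amplification, to a learning risk. There the two quantities are not comparable in general.

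\subsection{Main contributions}
Let \(\|x\|_p=(\sum_i|x_i|^p)^{1/p}\), where \(|\cdot|\) is the Euclidean norm on \(\R^d\), and define
\begin{equation}\label{def:r}
r(\Theta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ V\in\Sigma(a,b)}\left(E_{\theta,V}\|\hat\theta-\theta\|_4^4\right)^{1/2}.
\end{equation}
Equivalently \(r(\Theta)=\sqrt n\,e_n^2\), where \(e_n^4\) is the minimax value of \(E\,n^{-1}\sum_i|\hat\theta_i-\theta_i|^4\).

\begin{theorem}\label{thm:main}
There are constants \(c,C>0\), depending only on \(a,b,d\), such that in model (\ref{model}), for every \(n\) and every star-shaped \(\Theta\),
\[
c\,(1\wedge r(\Theta))\le\Delta(\Theta)\le C\,(1\wedge r(\Theta)).
\]
In particular, along any sequence of star-shaped classes, \(\Delta(\Theta_n)\to0\) if and only if \(e_n=o(n^{-1/4})\).
\end{theorem}

Both directions are reductions, which is why nothing about the geometry of \(\Theta\) needs to be known. The upper bound turns any accurate estimator of the mean into residuals. The lower bound turns any kernel that imitates the law of the errors into an accurate estimator of the mean.

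Our second result, Theorem \ref{thm:crossfit}, gives a simple construction for learners that can be cross-fitted. It requires no stability or complexity condition on the learner, and it covers a large family of symmetric errors. Table \ref{table} lists some consequences, which are derived in Section \ref{sec:examples}. Its last row shows that \(L^4\) cannot be replaced by \(L^2\). A bounded monotone mean can be estimated at rate \(n^{-1/3}\) in empirical \(L^2\) \cite{Zhang}, yet its cost does not vanish.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
Mean & Gaussian noise & Unknown symmetric noise\\
\hline
Linear model with leverages \(h_i\) & \(1\wedge(\sum_ih_i^2)^{1/2}\) & \(1\wedge(\sum_ih_i^2)^{1/2}\)\\
\hline
\(\alpha\)-H\"older, \(x_i=i/n\) & \(1\wedge n^{\frac{1-2\alpha}{4\alpha+2}}\) & \(1\wedge n^{\frac{1-2\alpha}{4\alpha+2}}\)\\
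\hline
Monotone with values in \([0,1]\) & \(1\) & \(1\)\\
\hline
\end{tabular}
\caption{Order of the cost of the mean for \(d=1\). The last column refers to the class \(\Xi\) of Section \ref{sec:examples}: independent symmetric errors with a Gaussian component and bounded fourth moments.}
\label{table}
\end{table}

\subsection*{Notation}
For \(s\in\{-1,1\}^n\) and \(x\in(\R^d)^n\), let \(s\circ x=(s_ix_i)_{i\le n}\). The vector \(x_{-i}\) omits the \(i\)th entry of \(x\), and \(x^{i\to u}\) replaces that entry by \(u\). Unless stated otherwise, \(Z,Z',G\) are standard Gaussian in \((\R^d)^n\), \(\sigma,S\) are uniform on \(\{-1,1\}^n\), and all five are independent of each other and of the data. We write \(\TV(P,Q)=\sup_A|P(A)-Q(A)|\) and use the same symbol for the laws of two random elements. The standard normal distribution function is \(\Phi\). Constants \(c,C\), and those implicit in \(\lesssim\) and \(\asymp\), may depend on \(a,b,d\) and may change from line to line. After translating the data, we take \(\Theta\) to be star-shaped about \(0\).

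\section{Gaussian noise}\label{sec:gaussian}
This section establishes Theorem \ref{thm:main}. The longer proofs are in the appendices.

\subsection{Methodology}
Subtracting an estimate with error \(\delta\) shifts the errors by \(\delta\). For a fixed \(\delta\), this shift is visible as soon as \(\|\delta\|_2\) is of order one. Multiplying the residuals by random signs, as in the wild bootstrap \cite{Wu}, turns the shift \(\delta_i\) into a change of variance of size \(|\delta_i|^2\). That change is invisible as long as \(\|\delta\|_4\) is small.

The difficulty is that \(\delta\) is computed from the same errors. Sample splitting alone does not remove it, since every observation needs a residual and the folds then depend on one another (see Remark \ref{rem:jitter}). We compute the estimate from a noisy copy of the data, a device also used in selective inference \cite{TT}. In the analysis we condition on that copy up to its signs.

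\begin{lemma}\label{lem:condition}
Let \(\eps_i=\omega_i+V_i^{1/2}\xi_i\), where the \(V_i\) are fixed and positive definite, \(\omega\) is independent of \(\xi\), and \(s\circ\omega\) has the law of \(\omega\) for every sign vector \(s\). For \(\tau>0\), put \(X=\eps+\tau Z\) and \(W_i=(V_i^{-1}+\tau^{-2}I)^{-1}\). Given a measurable map \(\delta\) from \((\R^d)^n\) to itself, define
\[
\Psi_\delta(u)=\TV\left(G+\big(S_iW_i^{-1/2}\delta_i(S\circ u)\big)_{i\le n},\ G\right).
\]
Then \(\TV(\sigma\circ(\eps-\delta(X)),\eps)\le E\Psi_\delta(X)\).
\end{lemma}

\begin{proof}
The pair \((S\circ\eps,S\circ X)\) has the law of \((\eps,X)\), and \(\sigma\circ S\) is uniform and independent of \((S,\eps,X)\). Hence \(\sigma\circ(\eps-\delta(X))\) has the law of \(\sigma\circ(\eps-S\circ\delta(S\circ X))\). Since \(\sigma\circ\eps\) has the law of \(\eps\), the distance in question is at most \(\TV(\eps-S\circ\delta(S\circ X),\eps)\). Given \((\omega,X)\), the \(\eps_i\) are independent Gaussian vectors with covariances \(W_i\), and they are independent of \(S\). Condition on \((\omega,X)\), standardize, and use the symmetry of \(G\).
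\end{proof}

What remains is a Gaussian location mixture indexed by signs. The next lemma says that it is close to a single Gaussian whenever its shift is an average of vectors that do not see the signs multiplying them.

\begin{lemma}\label{lem:decouple}
Let \(\mathcal T\) be a \(\sigma\)-field, and let \(A\subset\{1,\dots,n\}\) be a \(\mathcal T\)-measurable random set such that, given \(\mathcal T\), the signs \((S_i)_{i\in A}\) are independent and uniform. Let \(\Gamma\in(\R^d)^n\) be \(\mathcal T\)-measurable with \(\Gamma_i=0\) for \(i\notin A\) and \(E\|\Gamma\|_4^4<\infty\). Put \(\mu(S)=E[S\circ\Gamma\mid S]\). Then, for an absolute constant \(C\),
\[
\TV(G+\mu(S),G)\le C\left(E\|\Gamma\|_4^4\right)^{1/2}.
\]
\end{lemma}

The proof combines the truncated second moment method \cite{IS} with the idea of decoupling by random subsets \cite{DG}. No bound on \(\|\Gamma\|_2\) is assumed, and in applications this norm typically diverges.

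\subsection{Upper bound}
For a general class, an optimal estimator need not be computable from a subsample. We therefore modify it in two other ways. Given an estimator \(\hat\theta\), let \(\lambda^2=8(b+1)\) and define
\begin{equation}\label{def:residual}
H(y)=E\hat\theta(y+\lambda Z'),\qquad \tilde Y=Y+Z,\qquad
\tilde\theta_i=H_i\left(\tilde Y^{\,i\to H_i(\tilde Y)}\right),\qquad R=\sigma\circ(Y-\tilde\theta).
\end{equation}
Thus the estimator is smoothed, and its \(i\)th coordinate is recomputed after replacing the \(i\)th response by its fitted value. Recomputing makes the influence of \(\tilde Y_i\) on \(\tilde\theta_i\) of second order. Smoothing erases a random subset of the signs, which supplies the set \(A\) of Lemma \ref{lem:decouple}.

\begin{proposition}\label{prop:upper}
Let \(b'=b+1+\lambda^2\). Suppose \(E_{\theta,V}\|\hat\theta-\theta\|_4^4\le\rho^2\) for all \(\theta\in\Theta\) and \(V\in\Sigma(0,b')\). Then the residuals (\ref{def:residual}) satisfy \(\TV(R,\eps)\le C\rho\) for all \(\theta\in\Theta\) and \(V\in\Sigma(a,b)\).
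\end{proposition}

By Lemma \ref{lem:scale}, such an estimator exists for every \(\rho>Cr(\Theta)\). Since also \(\Delta(\Theta)\le1\), the upper bound of Theorem \ref{thm:main} follows.

\subsection{Lower bound}
The kernel in (\ref{def:Delta}) only has to reproduce the \emph{law} of the errors. The first step shows that it is forced to reproduce their \emph{values}, up to sign. Draw the variances at random, and let \(\zeta_i\) record the choice made for \(V_i\). Residuals with the right law predict \(\zeta_i\) as well as the errors do. They carry no additional information about \(\zeta_i\), so they must lead to nearly the same predictions. Summing coordinatewise losses to bound a deficiency from below also appears in \cite{Axelrod}. Here the sum is used to constrain the kernel.

\begin{lemma}\label{lem:rigid}
Let \((\zeta_i,\eps_i)\), \(i\le n\), be independent pairs, where \(\zeta_i\) takes values among the standard basis vectors of \(\R^{m+1}\). Let \(\psi_i(e)\) be a version of \(E[\zeta_i\mid\eps_i=e]\) with values in the simplex. Suppose \(R\) is conditionally independent of \(\zeta\) given \(\eps\), and \(\TV((\zeta,R),(\zeta,\eps))\le\gamma\). Put \(D_i=|\psi_i(R_i)-\psi_i(\eps_i)|\). For each \(\eta\in(0,1)\) there is a constant \(C_\eta\), depending only on \(\eta\), such that if \(0<\gamma\le1/C_\eta\), then some weight \(\chi=\chi(\eps,R)\in[0,1]\) satisfies
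\[
E\chi\ge1-\eta,\qquad \sum_{i=1}^n\left(E[\chi D_i^2]\right)^2\le C_\eta\gamma^2.
\]
\end{lemma}

For \(d=1\), this says roughly that \(R_i^2\approx(Y_i-\theta_i)^2\). Running the kernel on two perturbed copies of the data gives two such quadratic equations, and their difference is linear in \(\theta_i\). Lemma \ref{lem:rigid} controls only the second moment of each coordinate. Gaussian hypercontractivity converts this into control of the fourth moment.

\begin{proposition}\label{prop:extract}
There are \(a_0,c_0,C>0\), depending only on \(a,b,d\), with the following property. If \(\Delta(\Theta)<\gamma\le c_0\), then some estimator satisfies
\[
P_{\theta,V}\left\{\|\hat\theta-\theta\|_4>C\sqrt\gamma\right\}\le\tfrac18\qquad\text{for all }\theta\in\Theta,\ V\in\Sigma(0,a_0).
\]
\end{proposition}

The last step passes from constant probability to expectation. It applies the estimator at every scale and chooses among the results by Lepski's method \cite{Lepski}.

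\begin{lemma}\label{lem:boost}
Let \(\Theta\) be star-shaped and \(s,a_0>0\). Suppose some estimator satisfies \(P_{\theta,V}\{\|\hat\theta-\theta\|_4>s\}\le1/8\) for all \(\theta\in\Theta\) and \(V\in\Sigma(0,a_0)\). Then \(r(\Theta)\le Cs^2\), where \(C\) depends only on \(b/a_0\).
\end{lemma}

If \(\Delta(\Theta)<c_0\), these two results give \(r(\Theta)\le C\gamma\) for every \(\gamma\in(\Delta(\Theta),c_0]\), and so \(r(\Theta)\le C\Delta(\Theta)\). Otherwise \(\Delta(\Theta)\ge c_0\). This proves the lower bound of Theorem \ref{thm:main}.

\begin{remark}
Some assumption on \(\Theta\) is needed. Take \(d=n=1\), \(\Theta=\{0,L\}\) and \(p=\Phi(-L/(2\sqrt b))\). Subtracting the nearer point of \(\Theta\) gives \(\Delta(\Theta)\le p\), while the two-point bound gives \(r(\Theta)\ge(L/2)^2\sqrt p\). Hence \(\Delta/(1\wedge r)\to0\) as \(L\to\infty\).
\end{remark}

\section{Unknown noise distribution}\label{sec:unknown}
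Kotekal and Kundu \cite{KK} showed that an arbitrary profile cannot be tested consistently when the noise law is unknown. Removing the mean turns out to need much less information about the noise. Suppose now that \(\theta\) is any fixed vector and
\begin{equation}\label{model:general}
Y_i=\theta_i+\eps_i,\qquad \eps_i=\omega_i+V_i^{1/2}\xi_i.
\end{equation}
The positive definite matrices \(V_i\) may be random, and \(\xi\) is standard Gaussian and independent of \((\omega,V)\). Given \(V\), the law of \(\omega\) is invariant under \(\omega\mapsto s\circ\omega\) for every sign vector \(s\). No moments are assumed, and the magnitudes of the errors may be dependent. Student errors and volatility processes independent of \(\xi\) are included.

Partition the indices into folds \(I_1,\dots,I_k\) and fix \(\tau>0\). Call \(\hat\theta\) \emph{cross-fitted with jitter} if, for \(i\in I_j\), the value \(\hat\theta_i\) is a measurable function of \((Y_l+\tau Z_l)_{l\notin I_j}\) and of independent auxiliary randomness. Apart from the added noise, this is ordinary cross-fitting \cite{Schick,DML}.

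\begin{theorem}\label{thm:crossfit}
In model (\ref{model:general}), every estimator cross-fitted with jitter satisfies
\[
\TV\left(\sigma\circ(Y-\hat\theta),\eps\right)\le Ck^2\left(E\left[1\wedge\sum_{i=1}^n\left(\|V_i^{-1}\|_{\mathrm{op}}+\tau^{-2}\right)^2|\hat\theta_i-\theta_i|^4\right]\right)^{1/2},
\]
where \(C\) is an absolute constant. The same bound therefore holds for the distance between \((|Y_i-\hat\theta_i|)_{i\le n}\) and \((|\eps_i|)_{i\le n}\).
\end{theorem}

\begin{proof}
Condition on \(V\) and on the auxiliary randomness, and write \(\hat\theta-\theta=\delta(X)\) as in Lemma \ref{lem:condition}. Fix \(u\), put \(\nu_i=W_i^{-1/2}\delta_i(S\circ u)\), and let \(\kappa(u)=E[1\wedge\|\nu\|_4^4]\). Let \(\nu^j\) be the restriction of \(\nu\) to \(I_j\) if that restriction has \(\ell^4\) norm at most one, and zero otherwise. Then \(\nu^j\) depends only on the signs outside \(I_j\). Moreover, \(\nu=\sum_j\nu^j\) except with probability at most \(\kappa(u)\).

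Choose \(J\) uniformly from \(\{1,\dots,k\}\), independently of \(S\). Apply Lemma \ref{lem:decouple} with \(A=I_J\), with \(\mathcal T\) generated by \(J\) and the signs outside \(I_J\), and with \(\Gamma=k\nu^J\). Then \(\mu(S)=S\circ\sum_j\nu^j\) and \(E\|\Gamma\|_4^4\le k^4\kappa(u)\). It follows that \(\Psi_\delta(u)\le\kappa(u)+Ck^2\sqrt{\kappa(u)}\). Since \(\kappa\le1\) and \(S\circ X\) has the law of \(X\), Lemma \ref{lem:condition} and Jensen's inequality complete the proof.
\end{proof}

For example, take independent identically distributed pairs \((x_i,Y_i)\) that follow (\ref{model:general}) given the covariates, with \(\theta_i=f(x_i)\), \(V_i\succeq aI\), and \(k,\tau\) fixed. Let \(\hat f_j\) be trained on the jittered data outside \(I_j\). Conditioning first on the covariates, and then on each training set, bounds the distance by a constant times \((\sum_jE[1\wedge n\|\hat f_j-f\|_{L^4}^4])^{1/2}\), where the norm is taken under the design distribution. The bound holds jointly with the covariates. It vanishes whenever \(\|\hat f_j-f\|_{L^4}=o_P(n^{-1/4})\).

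\begin{remark}\label{rem:jitter}
Cross-fitting without jitter does not suffice. Let \(n=2\), \(d=1\) and \(\theta=0\), with Gaussian errors. Take \(\hat\theta_1=Y_2\bmod\eta\) and \(\hat\theta_2=Y_1\bmod\eta\) for a small \(\eta>0\). Both estimates have error at most \(\eta\). However, the two residuals sum to a multiple of \(\eta\). After random signs their law is still carried by countably many lines, so the total variation distance equals one.
\end{remark}

\section{Examples}\label{sec:examples}
For \(d=1\), let \(\Xi\) consist of the laws of independent errors \(\eps_i=\omega_i+\sqrt a\,\xi_i\), where \(\omega_i\) is symmetric, independent of \(\xi_i\), and satisfies \(E\omega_i^4\le3b^2\). The law of \(\omega_i\) is unknown and may vary with \(i\). Define \(\Delta_\Xi\) as in (\ref{def:Delta}), with the supremum taken over these error laws. Since \(\Xi\) contains every Gaussian profile in \(\Sigma(a,b)\), we have \(\Delta\le\Delta_\Xi\).

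\begin{corollary}\label{cor:examples}
Let \(d=1\).
\begin{enumerate}
\item[(i)] If \(\Theta\) is a linear subspace whose orthogonal projection has diagonal \(h_1,\dots,h_n\), then \(\Delta\asymp\Delta_\Xi\asymp1\wedge(\sum_ih_i^2)^{1/2}\).
\item[(ii)] If \(\Theta\) consists of the vectors \((f(i/n))_{i\le n}\), with \(f\) in a fixed H\"older ball of smoothness \(\alpha>0\) on \([0,1]\), then \(\Delta\asymp\Delta_\Xi\asymp1\wedge n^{(1-2\alpha)/(4\alpha+2)}\). The constants also depend on the ball.
\item[(iii)] If \(\Theta=\{0\le\theta_1\le\dots\le\theta_n\le1\}\), then \(\Delta\asymp\Delta_\Xi\asymp1\).
\item[(iv)] Suppose \(\Theta\) is star-shaped and \(\|u\|_4\le Ln^{-1/4}\|u\|_2\) on \(\Theta-\Theta\). Let \(M_2=\inf_{\hat\theta}\sup_{\theta,V}E\|\hat\theta-\theta\|_2^2\), with the supremum over \(\Theta\times\Sigma(a,b)\). Then \(\Delta\asymp1\wedge(M_2/\sqrt n)\). The constants also depend on \(L\).
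\end{enumerate}
\end{corollary}

In a linear model with \(p\) regressors and leverages of order \(p/n\), the cost vanishes exactly when \(p=o(\sqrt n)\). For a H\"older mean it vanishes exactly when \(\alpha>1/2\).

Theorem \ref{thm:main} also applies directly to testing. For any two sets of profiles in \(\Sigma(a,b)\), the minimax sum of error probabilities with \(\theta\in\Theta\) lies between its known-mean value and that value plus \(2\Delta(\Theta)\). When \(r(\Theta_n)\to0\), separation rates and sharp detection constants therefore coincide with their known-mean versions. In particular, for \(d=1\) and \(a<1<b\), the squared rate \(n^{-1/2}\) found in \cite{KK} for an arbitrary profile holds for every such sequence of classes.

The case \(d=2\) covers partially linear models with heterogeneous effects. Let a treatment be \(m(x_i)+u_i\) and an outcome be \(\ell(x_i)+\beta_iu_i+v_i\), where \(u_i,v_i\) are independent centered Gaussians. The effect \(\beta_i\) and the two variances are a reparametrization of \(V_i\). Suppose that \(V\) ranges over \(\Sigma(a,b)\) and that \((m,\ell)\) ranges over a star-shaped class. Then the law of the oracle residual pairs can be reproduced if and only if both \(m\) and \(\ell\) can be estimated at rate \(o(n^{-1/4})\) in empirical \(L^4\). For this model, the oracle property studied in \cite{NW,FS} thus extends to the law of every second-stage procedure.

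\section{Discussion}
The lower bound concerns all decision problems together. A single problem can tolerate a much rougher mean. The test of \cite{KK} keeps its known-mean rate for \(\alpha\ge1/8\), whereas the cost of the mean vanishes only for \(\alpha>1/2\). The lower bound also uses the freedom to vary each \(V_i\) separately. For a smaller class of profiles, such as a smoothness class, our upper bounds remain valid but need not be sharp.

The two-sided result for general \(\Theta\) is proved only for Gaussian noise. For unknown noise we have the upper bound of Theorem \ref{thm:crossfit} and the matching orders in Table \ref{table}, and both rely on symmetry of the errors. Finally, the risk (\ref{def:r}) is a worst case over variance profiles. In the three examples of Table \ref{table}, \(1\wedge r\) has the same order under homoskedastic noise. We do not know whether this is so for every star-shaped class.

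\begin{thebibliography}{99}
\bibitem{AL} Aronow, P.~M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\bibitem{Axelrod} Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.
\bibitem{BKW} Balakrishnan, S., Kennedy, E.~H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem{BP} Breusch, T.~S. and Pagan, A.~R. (1979). A simple test for heteroscedasticity and random coefficient variation. \emph{Econometrica} 47:1287--1294.
\bibitem{Carter} Carter, A.~V. (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. \emph{Ann. Statist.} 35:1644--1673.
\bibitem{DML} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21:C1--C68.
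\bibitem{DG} de la Pe\~na, V.~H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.
\bibitem{FS} Foster, D.~J. and Syrgkanis, V. (2023). Orthogonal statistical learning. \emph{Ann. Statist.} 51:879--908.
\bibitem{GN} Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. \emph{Probab. Theory Related Fields} 111:167--214.
\bibitem{HC} Hall, P. and Carroll, R.~J. (1989). Variance function estimation in regression: the effect of estimating the mean. \emph{J. Roy. Statist. Soc. Ser. B} 51:3--14.
\bibitem{IS} Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem{JMS} Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\bibitem{KK} Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.
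\bibitem{LeCam} Le Cam, L. (1964). Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.} 35:1419--1455.
\bibitem{Lepski} Lepski, O.~V. (1990). A problem of adaptive estimation in Gaussian white noise. \emph{Teor. Veroyatnost. i Primenen.} 35:459--470.
\bibitem{Nelson} Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12:211--227.
\bibitem{NW} Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. \emph{Biometrika} 108:299--319.
\bibitem{Schick} Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14:1139--1151.
\bibitem{Shen} Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48:3589--3618.
\bibitem{Theil} Theil, H. (1965). The analysis of disturbances in regression analysis. \emph{J. Amer. Statist. Assoc.} 60:1067--1079.
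\bibitem{TT} Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46:679--710.
\bibitem{Torgersen} Torgersen, E. (1991). \emph{Comparison of Statistical Experiments}. Cambridge University Press.
\bibitem{Tsybakov} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{Wang} Wang, L., Brown, L.~D., Cai, T.~T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36:646--664.
\bibitem{White} White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica} 48:817--838.
\bibitem{Wu} Wu, C.~F.~J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. \emph{Ann. Statist.} 14:1261--1295.
\bibitem{Zhang} Zhang, C.-H. (2002). Risk bounds in isotonic regression. \emph{Ann. Statist.} 30:528--555.
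\end{thebibliography}

\appendix

\section{Upper bound}

\begin{proof}[Proof of Lemma \ref{lem:decouple}]
Let \(\rho^2=E\|\Gamma\|_4^4\). We may assume \(\rho\le1\). Put \(t(S)=E[\|\Gamma\|_4^2\mid S]\). Jensen's inequality gives \(\|\mu(S)\|_4^2\le t(S)\) and \(Et^2\le\rho^2\). Conditioning on \(\mathcal T\) gives \(E\mu=0\).

For a fixed \(v\in(\R^d)^n\), let \(N_v=\langle v,S\circ\Gamma\rangle/(\|v\|_4\|\Gamma\|_4)\), with \(0/0=0\). Given \(\mathcal T\), this is a Rademacher sum whose squared coefficients add up to at most one. Hence \(E\exp(N_v^2/4)\le\sqrt2\). Define \(\bar N_v(S)=E[N_v^2\mid S]^{1/2}\). The conditional Cauchy--Schwarz and Jensen inequalities yield
\[
|\langle v,\mu(S)\rangle|\le\|v\|_4\sqrt{t(S)}\,\bar N_v(S),\qquad E\exp(\bar N_v^2/4)\le\sqrt2.
\]
Let \(S'\) be an independent copy of \(S\). Write \(t'=t(S')\), \(O=\langle\mu(S),\mu(S')\rangle\) and \(N=\bar N_{\mu(S')}(S)\). Then \(|O|\le\sqrt{tt'}\,N\) and \(E[\exp(N^2/4)\mid S']\le\sqrt2\). By Cauchy--Schwarz given \(S'\),
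\begin{equation}\label{eq:overlap}
E\left[tt'(N+N^2e^N)\right]\le C\,E[t']\,(Et^2)^{1/2}\le C\rho^2.
\end{equation}

Let \(B=\{t\le1\}\) and \(B'=\{t'\le1\}\), so that \(P(B^c)\le\rho^2\). The part of the mixture coming from \(B\) has density
\[
L(x)=E\left[\one_B\exp\left(\langle\mu,x\rangle-\|\mu\|_2^2/2\right)\right]
\]
with respect to the law of \(G\). We have \(EL(G)=P(B)\). Using \(e^x\le1+x+x^2e^{|x|}\),
\[
EL(G)^2=E[\one_B\one_{B'}e^O]\le P(B)^2+E[\one_B\one_{B'}O]+E[tt'N^2e^N].
\]
Because \(E\mu=0\), the middle term satisfies
\[
E[\one_B\one_{B'}O]=\|E[\one_B\mu]\|_2^2=\|E[\one_{B^c}\mu]\|_2^2=E[\one_{\{t>1,\,t'>1\}}O]\le E[tt'N].
\]
By (\ref{eq:overlap}), the variance of \(L(G)\) is at most \(C\rho^2\). Therefore
\[
\TV(G+\mu,G)\le\tfrac12E|L(G)-P(B)|+P(B^c)\le C\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Fix \(\theta\in\Theta\) and \(V\in\Sigma(a,b)\), and assume \(\rho\le1\). The function \(H\) is finite everywhere, because each \(N(y,\lambda^2I)\) has a bounded density with respect to \(N(\theta,b'I)\). We use Lemma \ref{lem:condition} with \(\omega=0\) and \(\tau=1\). Thus \(\tilde Y=\theta+X\) and \(W_i^{-1}\preceq(1+1/a)I\).

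Let \(X'=X+\lambda Z'\). Its entries are independent, with covariances between \((1+\lambda^2)I\) and \(b'I\). Define
\[
e_i(x_{-i})^4=E\left|\hat\theta_i(\theta+x^{i\to X_i'})-\theta_i\right|^4,\qquad
g_i(x_{-i},v)=E\hat\theta_i(\theta+x^{i\to v+\lambda Z_i'})-\theta_i.
\]
The hypothesis gives \(\sum_iEe_i(X'_{-i})^4\le\rho^2\). For \(|v|\le1\), the \(N(v,\lambda^2I_d)\) density and its gradient in \(v\) are bounded by a constant times the density of \(X_i'\). Consequently
\begin{equation}\label{eq:g}
|g_i(x_{-i},0)|\le Ce_i(x_{-i}),\qquad |g_i(x_{-i},v)-g_i(x_{-i},0)|\le C|v|\,e_i(x_{-i})\quad(|v|\le1).
\end{equation}

\medskip\noindent\textbf{Removing the influence of the \(i\)th response.}
Put \(v=H(\tilde Y)-\theta\). This is a function of \(X\), and \(E\|v\|_4^4\le\rho^2\) by Jensen's inequality. Define
\[
\delta_i(X)=\tilde\theta_i-\theta_i=E[g_i(X'_{-i},v_i)\mid X],\qquad \bar\delta_i(X)=E[g_i(X'_{-i},0)\mid X].
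\]
The event \(\{\|v\|_4\le1\}\) has probability at least \(1-\rho^2\). On this event, (\ref{eq:g}) gives \(|\delta_i-\bar\delta_i|\le C|v_i|\,E[e_i(X'_{-i})\mid X]\). By Cauchy--Schwarz,
\[
E\left[\|\delta-\bar\delta\|_2^2\,\one_{\{\|v\|_4\le1\}}\right]\le C\left(E\|v\|_4^4\right)^{1/2}\Big(\sum_iEe_i(X'_{-i})^4\Big)^{1/2}\le C\rho^2.
\]
Hence \(E[1\wedge\|\delta(X)-\bar\delta(X)\|_2]\le C\rho\). The total variation distance between two translates of \(G\) is at most the Euclidean distance between their centers, and \(S\circ X\) has the law of \(X\). It follows that
\begin{equation}\label{eq:replace}
E\Psi_\delta(X)\le E\Psi_{\bar\delta}(X)+C\rho.
\end{equation}

\medskip\noindent\textbf{Erasing signs.}
Fix \(u\). The minimum of the two densities \(N(\pm u_i,\lambda^2I_d)\) has total mass
\[
p(u_i)=2\Phi(-|u_i|/\lambda)\ge c\exp(-|u_i|^2/\lambda^2).
\]
We generate \(U_i\), with law \(N(S_iu_i,\lambda^2I_d)\) given \(S\), independently over \(i\) as follows. Put \(i\) in \(A\) with probability \(p(u_i)\), independently of \(S\). If \(i\in A\), draw \(U_i\) from the normalized minimum. Otherwise draw it from the normalized remainder of the density with mean \(S_iu_i\).

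Let \(\mathcal T\) be generated by \((A,U)\). Given \(\mathcal T\), the signs in \(A\) are independent and uniform. Set
\[
\Gamma_i=\frac{\one_{\{i\in A\}}}{p(u_i)}\,W_i^{-1/2}g_i(U_{-i},0).
\]
Given \(S\), the event \(\{i\in A\}\) is independent of \(U_{-i}\). Hence \(E[\Gamma_i\mid S]=W_i^{-1/2}\bar\delta_i(S\circ u)\). Lemma \ref{lem:decouple} and (\ref{eq:g}) now give
\[
\Psi_{\bar\delta}(u)^2\le C\sum_ip(u_i)^{-3}\,Ee_i(U_{-i})^4.
\]
Draw \(u\) from the law of \(X\). Then \(U_{-i}\) has the law of \(X'_{-i}\) and is independent of \(u_i\). Also \(Ep(X_i)^{-3}\le CE\exp(3|X_i|^2/\lambda^2)\le C\), because \(X_i\) has covariance at most \((b+1)I\) and \(6(b+1)<\lambda^2\). Therefore \(E\Psi_{\bar\delta}(X)^2\le C\rho^2\). Combining this with (\ref{eq:replace}) and Lemma \ref{lem:condition} proves the proposition.
\end{proof}

\section{Lower bound}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
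Fix weights \(w_i\ge0\) with \(\sum_iw_i^2=1\). Let \(v_i=\frac12E[|\zeta_i-\psi_i(\eps_i)|^2\mid\eps_i]\), and define
\[
M=\sum_iw_i(v_i-Ev_i),\qquad T=\frac12\sum_iw_iD_i^2,\qquad \phi(x)=\int_0^xe^{-|y|}\,dy.
\]
Given a pair \((z,e)\), draw independent Bernoulli variables \(B_i\) with means \(\frac12|z_i-\psi_i(e_i)|^2\in[0,1]\), and report \(\phi(Q)\), where \(Q=\sum_iw_i(B_i-Ev_i)\). Since \(|\phi|\le1\), the expected reports for the inputs \((\zeta,R)\) and \((\zeta,\eps)\) differ by at most \(2\gamma\).

Condition on \((\eps,R)\). The \(\zeta_i\) are then independent with means \(\psi_i(\eps_i)\). Hence the \(B_i\) are independent with means \(v_i+tD_i^2/2\), where \(t=1\) for the input \((\zeta,R)\) and \(t=0\) for the input \((\zeta,\eps)\). Let \(E_t\) denote expectation under these means for \(t\in[0,1]\). Changing \(B_i\) from \(0\) to \(1\) moves \(Q\) across an interval of length \(w_i\le1\), one of whose endpoints is the current value of \(Q\). Also \(E_t|Q|\le|M|+tT+1/2\). Differentiating and applying Jensen's inequality, we obtain
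\[
\frac{d}{dt}E_t\phi(Q)\ge\sum_i\frac{D_i^2}{2}\,w_i\,E_te^{-|Q|-1}\ge T\exp\left(-\tfrac32-|M|-tT\right).
\]
Integrate over \(t\), take expectations, and use \(1-e^{-T}\ge(1\wedge T)/2\). This gives
\begin{equation}\label{eq:score}
E\left[e^{-|M|}(1\wedge T)\right]\le4e^{3/2}\gamma\le18\gamma.
\end{equation}
Let \(L=\eta^{-1/2}\) and \(\chi_w=\one_{\{|M|\le L,\ T\le1\}}\). Since \(EM^2\le1/4\), we have \(P\{|M|>L\}\le\eta/4\). If \(18e^L\gamma\le\eta/2\), then (\ref{eq:score}) yields
\begin{equation}\label{eq:eachw}
E\chi_w\ge1-\eta,\qquad \sum_iw_iE[\chi_wD_i^2]\le36e^L\gamma.
\end{equation}

It remains to find one \(\chi\) that serves for all \(w\). Let \(\mathcal C\subset[0,\infty)^n\) be the convex set of vectors \((E[\chi D_i^2])_{i\le n}\), where \(\chi(\eps,R)\in[0,1]\) and \(E\chi\ge1-\eta\). Let \(x^*\) be the point of its closure nearest to the origin. If \(x^*\ne0\), then \(w=x^*/\|x^*\|_2\) is nonnegative and satisfies \(\langle w,x\rangle\ge\|x^*\|_2\) on \(\mathcal C\). So (\ref{eq:eachw}) gives \(\|x^*\|_2\le36e^L\gamma\). As \(\gamma>0\), some point of \(\mathcal C\) has norm at most \(37e^L\gamma\).
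\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:extract}]
Choose a kernel \(K\) whose worst-case distance in (\ref{def:Delta}) is at most \(\gamma\). Let \(\kappa=(b-a)/2\) and \(a_0=\kappa\wedge(a/32)\). Let \(z_0=0\), and let \(z_1,\dots,z_m\) list the standard basis vectors of \(\R^d\) together with their normalized pairwise sums. The values \(z_l^\top Az_l\) determine a symmetric matrix \(A\), so \(\|A\|_{\mathrm{op}}\le C\max_l|z_l^\top Az_l|\).

\medskip\noindent\textbf{The estimator.}
Given \(Y\), draw independent uniform labels \(l_i\in\{0,\dots,m\}\) and independent standard normal scalars \(g_i\). Put
\[
Y^1=Y+\sqrt a\,Z,\qquad Y_i^*=Y_i^1+\sqrt\kappa\,g_iz_{l_i},\qquad R\sim K(Y^*,\cdot).
\]
Let \((Y^{**},R')\) be a second copy of \((Y^*,R)\), conditionally independent given \(Y\). For \(i\le n\) and \(k\le d\), define
\[
T_{ik}=\frac{Y^*_{ik}+Y^{**}_{ik}}2-\frac{R_{ik}^2-(R'_{ik})^2}{2(Y^*_{ik}-Y^{**}_{ik})}.
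\]
Let \(\hat\theta_{ik}\) be the smallest conditional median of \(T_{ik}\) given \(Y\). This conditional law involves no unknown parameter, so \(\hat\theta\) is an estimator.

Fix \(\theta\in\Theta\) and \(V\in\Sigma(0,a_0)\). Write \(\eps=Y-\theta\), \(\eps^*=Y^*-\theta\) and \(\eps^{**}=Y^{**}-\theta\). Expanding the squares shows that
\begin{equation}\label{eq:T}
T_{ik}-\theta_{ik}=-\frac{\{R_{ik}^2-(\eps^*_{ik})^2\}-\{(R'_{ik})^2-(\eps^{**}_{ik})^2\}}{2(Y^*_{ik}-Y^{**}_{ik})}.
\end{equation}

\medskip\noindent\textbf{Applying Lemma \ref{lem:rigid}.}
Let \(\zeta_i\) be the basis vector indicating \(l_i\), and put \(\Omega_i=V_i+aI\). Given \(\zeta\), the \(\eps_i^*\) are independent centered Gaussians with covariances \(\Omega_i+\kappa z_{l_i}z_{l_i}^\top\). These form a profile in \(\Sigma(a,b)\), so \(\TV((\zeta,R),(\zeta,\eps^*))\le\gamma\). Since \(\theta\) is fixed, \(R\) is independent of \(\zeta\) given \(\eps^*\). For \(c_0\) small enough, Lemma \ref{lem:rigid} provides a weight \(\chi\) with
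\begin{equation}\label{eq:chi}
E[1-\chi]\le\frac1{320},\qquad \sum_i\left(E[\chi D_i^2]\right)^2\le C\gamma^2,\qquad D_i=|\psi_i(R_i)-\psi_i(\eps_i^*)|.
\end{equation}

We next translate \(D_i\) into a bound on squares. Bayes' formula gives
\[
\frac{\psi_{il}(e)}{\psi_{i0}(e)}=s_{il}^{-1/2}\exp\left(\frac{\kappa\,(z_l^\top\Omega_i^{-1}e)^2}{2s_{il}}\right),\qquad s_{il}=1+\kappa z_l^\top\Omega_i^{-1}z_l\asymp1.
\]
The exponent lies between \(0\) and \(|e|^2/(2a)\). Hence \(\min_l\psi_{il}(e)\ge c\exp(-|e|^2/(2a))\). Suppose \(|\psi_i(x)-\psi_i(e)|\) is at most half of this minimum. Then each \(|\log\psi_{il}(x)-\log\psi_{il}(e)|\) is at most \(C\exp(|e|^2/(2a))|\psi_i(x)-\psi_i(e)|\). By the displayed formula, the same bound holds for each \(|z_l^\top\Omega_i^{-1}(xx^\top-ee^\top)\Omega_i^{-1}z_l|\). We conclude that
\begin{equation}\label{eq:invert}
1\wedge\|xx^\top-ee^\top\|_{\mathrm{op}}\le C\exp\left(|e|^2/(2a)\right)|\psi_i(x)-\psi_i(e)|.
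\end{equation}
In the remaining case the right side is at least one when \(C\) is large, so (\ref{eq:invert}) holds for all \(x,e\in\R^d\).

\medskip\noindent\textbf{Bounding the medians.}
Put \(q_i=E[\chi D_i\mid Y]\), and work on the event \(\mathcal G=\{E[1-\chi\mid Y]\le1/20\}\). Markov's inequality gives \(P\{D_i>20q_i\mid Y\}\le1/10\). Choose a constant \(L\) such that
\[
P\{|Y_i^*-Y_i|>L\mid Y\}\le\tfrac1{20},\qquad P\{|Y^*_{ik}-Y^{**}_{ik}|<1/L\mid Y\}\le\tfrac1{20}.
\]
The second requirement can be met because the difference has an independent \(N(0,2a)\) component.

Fix \((i,k)\). With conditional probability at least \(1-2(\frac1{10}+\frac1{20})-\frac1{20}>\frac12\), both copies satisfy \(D_i\le20q_i\) and \(|\eps_i^*|^2\le2|\eps_i|^2+2L^2\), and in addition \(|Y^*_{ik}-Y^{**}_{ik}|\ge1/L\). Let
\[
u_i=C_1\exp(|\eps_i|^2/a)\,q_i,
\]
where \(C_1\) is a sufficiently large constant. If \(u_i<1\), then on the event just described, (\ref{eq:invert}) bounds the absolute value of each expression in braces in (\ref{eq:T}) by \(u_i\). Thus \(|T_{ik}-\theta_{ik}|\le Lu_i\) with conditional probability above \(1/2\), and so \(|\hat\theta_{ik}-\theta_{ik}|\le Lu_i\). We have shown that
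\begin{equation}\label{eq:median}
\|\hat\theta-\theta\|_4\le L\sqrt d\,\|u\|_4\qquad\text{on }\mathcal G\cap\{\|u\|_4<1\}.
\end{equation}

\medskip\noindent\textbf{Fourth moments.}
Let \(F_i=E[\chi D_i\mid Y^1]\). The pair \((\eps^*,R)\) depends on \(Y\) only through \(Y^1\), so \(q_i=E[F_i\mid Y]\). Also \(EF_i^2\le E[\chi D_i^2]\). Since \(2+a/a_0\ge8\), Lemma \ref{lem:hyper} gives \((Eq_i^8)^{1/2}\le(E[\chi D_i^2])^2\). Since \(a_0\le a/32\), we have \(E\exp(8|\eps_i|^2/a)\le2^{d/2}\). Cauchy--Schwarz and (\ref{eq:chi}) now give \(E\|u\|_4^4\le C_2\gamma^2\) for a constant \(C_2\).

By Markov's inequality, each of the events \(\mathcal G^c\) and \(\{\|u\|_4^4>16C_2\gamma^2\}\) has probability at most \(1/16\). Take \(c_0\) so small that \(16C_2c_0^2<1\). The proposition then follows from (\ref{eq:median}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:boost}]
Let \(\theta\in\Theta\) and \(V\in\Sigma(a,b)\). For integers \(j\ge j_0=\lceil\sqrt{2b/a_0}\,\rceil\), the vector \(Y/j+\sqrt{a_0/2}\,Z\) has mean \(\theta/j\in\Theta\) and a profile in \(\Sigma(0,a_0)\). Put
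\[
\check\theta^j=j\,\hat\theta\left(Y/j+\sqrt{a_0/2}\,Z\right),\qquad \pi_j=P\left\{\|\check\theta^j-\theta\|_4>js\mid Y\right\}.
\]
Apply Lemma \ref{lem:hyper} to the indicator of this event, with \(q=2+a_0j^2/(2b)\). It gives \((E\pi_j^q)^{1/q}\le8^{-1/2}\). Hence \(P\{\pi_j\ge1/2\}\le2^{-q/2}\le e^{-cj^2}\).

Enumerate a countable dense subset of \((\R^d)^n\). Let \(\bar\theta^j\) be its first point \(x\) with \(P\{\|\check\theta^j-x\|_4\le2js\mid Y\}>1/2\), or zero if there is none. If \(\pi_j<1/2\), such a point exists. Two balls of conditional mass above \(1/2\) must intersect, so in that case \(\|\bar\theta^j-\theta\|_4\le3js\).

Let \(J\) be the least \(j\ge j_0\) such that \(\pi_l<1/2\) for all \(l\ge j\). A union bound gives \(EJ^4\le C\). Let \(\hat\jmath\) be the least \(j\ge j_0\) such that \(\|\bar\theta^j-\bar\theta^l\|_4\le6ls\) for all \(l\ge j\). This index is a function of \(Y\) alone, and \(\hat\jmath\le J<\infty\) almost surely. Therefore
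\[
\|\bar\theta^{\hat\jmath}-\theta\|_4\le6Js+3Js=9Js,
\]
and \(E\|\bar\theta^{\hat\jmath}-\theta\|_4^4\le Cs^4\).
\end{proof}

\section{Examples}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
In (i)--(iii) it suffices to bound \(r\) from below and \(\Delta_\Xi\) from above. For the latter we use Theorem \ref{thm:crossfit} with two folds and \(\tau=1\). Under \(\Xi\), every linear form satisfies
\begin{equation}\label{eq:linear}
E\Big(\sum_jc_j(\eps_j+Z_j)\Big)^4\lesssim\Big(\sum_jc_j^2\Big)^2.
\end{equation}

(i) Let \(\Pi\) be the projection onto \(\Theta\). Take \(V_i=a\) and the prior \(N(0,a\Pi)\). The posterior law of \(\theta_i\) is Gaussian with variance \(ah_i/2\), so \(r^2\gtrsim\sum_ih_i^2\).

For the upper bound we may assume \(\sum_ih_i^2\le1/4\). Let \(x_i^\top\) be the rows of a matrix whose columns form an orthonormal basis of \(\Theta\). Then \(\sum_ix_ix_i^\top=I\) and \(|x_i|^2=h_i\). The squared Frobenius norm of \(\sum_iS_ix_ix_i^\top\) has mean \(\sum_ih_i^2\), so for some sign vector this matrix has norm at most \(1/2\). Split the sample according to these signs. Each fold then has Gram matrix at least \(I/4\). The error at \(i\) of least squares fitted on the other fold is a linear form with \(\sum_jc_j^2\le4h_i\). Now apply (\ref{eq:linear}).

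(ii) Let \(m=\lceil n^{1/(2\alpha+1)}\rceil\). The H\"older ball contains all signed sums of order \(m\) disjoint smooth bumps, with widths of order \(1/m\) and heights of order \(m^{-\alpha}\), whose vectors of design values have \(\ell^2\) norm of order one. Under independent uniform signs and \(V_i=a\), the Bayes risk in squared \(\ell^2\) norm is at least \(cm\). Since \(\|x\|_2^2\le\sqrt n\|x\|_4^2\), we get \(r\gtrsim m/\sqrt n\).

For the upper bound we may assume \(n\) is large. Use the even and odd indices as folds, and a local polynomial estimator with bandwidth \(1/m\). Uniformly over the design points, its bias is \(O(m^{-\alpha})\) and its weights satisfy \(\sum_jc_j^2\lesssim m/n\) \cite[Section 1.6]{Tsybakov}. By (\ref{eq:linear}), \(E\|\hat\theta-\theta\|_4^4\lesssim m^2/n\).

(iii) The class contains \(0\) and \((0,\dots,0,1)\), so the two-point bound gives \(r\gtrsim1\).

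(iv) The inequality \(\|x\|_2^2\le\sqrt n\|x\|_4^2\) gives \(r\ge M_2/\sqrt n\). Conversely, let \(M'>M_2\). The rescaling in the proof of Lemma \ref{lem:scale} gives an estimator with squared \(\ell^2\) risk at most \(CM'\) over \(\Sigma(0,1)\). Replace it by an approximately nearest point from a countable dense subset of \(\Theta\), which changes only the constant. The norm comparison and Markov's inequality then verify the hypothesis of Lemma \ref{lem:boost} with \(s^2=CL^2M'/\sqrt n\). Hence \(r\asymp M_2/\sqrt n\), and Theorem \ref{thm:main} applies.
\end{proof}

\section{Auxiliary results}

\begin{lemma}\label{lem:scale}
Let \(\Theta\) be star-shaped and \(b'>0\). The risk (\ref{def:r}), computed over \(\Sigma(0,b')\) in place of \(\Sigma(a,b)\), is at most \((1\vee\frac{b'}{b-a})\,r(\Theta)\).
\end{lemma}

\begin{proof}
Let \(t=(1\wedge\frac{b-a}{b'})^{1/2}\). If \(V\in\Sigma(0,b')\), then \(tY+\sqrt a\,Z\) has mean \(t\theta\in\Theta\) and a profile in \(\Sigma(a,b)\). Given an estimator \(\hat\theta\) of finite risk, use \(t^{-1}E[\hat\theta(tY+\sqrt a\,Z)\mid Y]\) and apply Jensen's inequality.
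\end{proof}

\begin{lemma}[Gaussian hypercontractivity \cite{Nelson}]\label{lem:hyper}
Let \(U\) be a Gaussian vector with covariance at most \(sI\), and let \(W\sim N(0,tI)\) be independent of \(U\), where \(s,t>0\). If \(F(U+W)\) is square integrable and \(1\le q\le2+t/s\), then
\[
\left(E\left|E[F(U+W)\mid U]\right|^q\right)^{1/q}\le\left(EF(U+W)^2\right)^{1/2}.
\]
\end{lemma}

To obtain this form, rotate so that the covariance of \(U\) is diagonal. The pairs \((U_j,U_j+W_j)\) are then independent, with squared correlations at most \(s/(s+t)\). Nelson's inequality from \(L^2\) to \(L^q\) holds for each pair when \(q-1\le(s+t)/s\), and it tensorizes over independent pairs.

\end{document}
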